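# Lost in the Shuffle: Computational Limits of Denoising Linear Models with Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction error in multivariate linear regression when the correspondence between the $n$ covariate vectors and the $n$ response vectors has been lost. With $r$ covariates and $m$ responses, the minimax squared error is of order $rm+n$, up to a logarithmic factor. The known efficient method, singular value thresholding (SVT), ignores the covariates and has error of order $rm+n\min\{r,m\}$. We show that this gap is computational. First, for Gaussian designs of every shape, no polynomial estimator of polylogarithmic degree improves on SVT by more than a polylogarithmic factor. Second, we determine the trade-off between computation and accuracy when the noise covariance is known up to a constant factor. Estimators of degree $D$ incur error of order at least $rm+n\min\{r,m,\sqrt{rm/D}\}$, and a procedure running in time $n^{O(D)}$ attains this rate up to logarithmic factors. Finally, under the bipartite planted clique conjecture, we show that on an explicit design every polynomial-time estimator misses the minimax rate by a polynomial factor.

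## 1 Introduction

Regression presumes that each response can be paired with its covariates. In record linkage and point cloud registration, the two are collected separately and the pairing is unknown. Much of the theory for such shuffled data concerns recovery of the pairing or of the coefficients [PWC18, HSS17, LWX24], which requires a strong signal. Denoising the responses is meaningful at every signal strength, and it is the subject of this paper.

Pananjady, Wainwright and Courtade [PWC17] characterized the minimax rate of this problem up to a logarithmic factor. Their optimal estimator searches over all permutations. They also analyzed SVT, which is fast but can be worse by a factor of nearly $\sqrt n$. Since SVT makes no use of the design matrix, one might hope that an efficient estimator that does use it could close the gap. NP-hardness of maximum likelihood [PWC18] does not decide the matter. It holds already for a single response, where returning the raw data is typically rate-optimal.

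The closest earlier work on computational limits is that of Li [Li25], who proved low-degree lower bounds for *testing* whether two Gaussian samples are related by a shuffled linear model. Gong, Wu and Xu [GWX26] also study the detection of such hidden dependencies. Low-degree bounds for *estimation* were introduced by Schramm and Wein [SW22], and were developed for other models with latent permutations by Even, Giraud and Verzelen [EGV25]. To our knowledge, no computational lower bound on the prediction error in the model of [PWC17] was known.

Our contributions are the following.

- We analyze a Seed–Match–Regress (SMR) estimator with a budget parameter $D$. Its error interpolates between the SVT rate and the minimax rate, with no assumption on the coefficients.
- We prove a lower bound with the same dependence on all four parameters $(n,r,m,D)$ for estimators of degree $D$. For white noise of known variance, which is the model of [PWC17], we show that the SVT rate is optimal at polylogarithmic degree, up to polylogarithmic factors. These results are unconditional, and they allow unlimited preprocessing of the design.
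- We give two reductions that apply to arbitrary algorithms. One transfers hardness from the testing problem of [Li25]. The other derives a polynomial gap from bipartite planted clique.

Section 2 sets up the problem, and Section 3 states and discusses the results. The proofs are in Section 4, and Section 5 lists what remains open.

## 2 Background and problem setting

### 2.1 Linear models with permuted data

Let $r\le n$. We observe a design $A\in\mathbb R^{n\times r}$ and responses
$$
Y=M^*+W\in\mathbb R^{n\times m},\qquad M^*=\Pi^*AX^*. \tag{1}
$$
The permutation matrix $\Pi^*$ and the coefficients $X^*\in\mathbb R^{r\times m}$ are unknown. The rows of $W$ are independent $N(0,\Gamma)$ vectors, independent of $A$, where $\Gamma$ is unknown and satisfies $I\preceq\Gamma\preceq2I$. The noise is *white* if $\Gamma=I$. The design is *Gaussian* if its entries are independent $N(0,1)$ variables.

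The risk of an estimator $\widehat M=\widehat M(A,Y)$ is
$$
\mathcal R(\widehat M)=\sup_{\Pi^*,X^*,\Gamma}\mathbb E\|\widehat M-M^*\|_F^2 ,
$$
where the expectation includes $A$ if the design is Gaussian. We write $\mathcal R_{\rm w}$ when the supremum is restricted to $\Gamma=I$. Estimates need not have the form $\Pi AX$.

### 2.2 Two benchmarks

Put $s=\min\{r,m\}$. For white noise, [PWC17] shows that maximum likelihood has error $O(rm+n\log n)$ on every design, while SVT has error
$$
O\big(s(n+m)\big)=O(rm+ns).
$$
If $A$ has rank $r$, every estimator has risk at least $rm$, because even for known $\Pi^*$ the mean ranges over a subspace of dimension $rm$. The question is therefore whether efficient estimators must pay the term $ns$.

### 2.3 Low-degree estimators

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $Y$. The coefficients may be arbitrary measurable functions of $A$. Degree $D$ is a standard proxy for running time $e^{\widetilde\Theta(D)}$ [Hop18, DKWB24, Wei25]. This correspondence is a heuristic with known exceptions [BHJK25], and none of our proofs uses it.

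## 3 Main results

The rate that governs the problem is
$$
\psi_D=\min\Big\{r,\;m,\;\sqrt{rm/D}\Big\}.
$$
Throughout, $n$ exceeds a universal constant, and $c,C$ denote positive universal constants.

### 3.1 The Seed–Match–Regress estimator

Let $y_i$ and $a_j$ denote the rows of $Y$ and $A$, and let $P_\Pi$ be the orthogonal projection onto the column space of $\Pi A$. Split $[n]$ into halves $I_1,I_2$, whose sizes differ by at most one, and fix subsets $S_b\subset I_b$ of size $D$. For $b\in\{1,2\}$, let $H_b$ be the pseudo-inverse of the empirical second-moment matrix of the rows $\{y_i:i\notin I_b\}$.

**Step 1 (Seed).** Enumerate all injections $\tau:S_1\cup S_2\to[n]$.

**Step 2 (Match).** Extend each $\tau$ by sending $i\in I_b\setminus S_b$ to an index $j\notin\tau(S_1\cup S_2)$ that maximizes
$$
F_{ij}=\frac1D\sum_{l\in S_b}(y_i^\top H_b\,y_l)\,\langle a_{\tau(l)},a_j\rangle . \tag{2}
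$$
Let $\mathcal C$ consist of the identity and all extensions that are permutations.

**Step 3 (Regress).** Choose $\widehat\Pi\in\mathcal C$ to minimize $\|Y-P_\Pi Y\|_F$. With $P=P_{\widehat\Pi}$, return
$$
\widehat M_{\rm SMR}=PY+\mathcal T_\lambda\big((I-P)Y\big),\qquad\lambda=6(\sqrt n+\sqrt m),
$$
where $\mathcal T_\lambda$ soft-thresholds the singular values at level $\lambda$.

The running time is $n^{2D}\operatorname{poly}(n,m)$. Enumerating seeds is a familiar device in graph matching [MX20], and the score (2) is a whitened, seeded form of the one used by Zhang and Li [ZL23]. Thresholding the residual protects the estimate when the signal is too weak for matching to succeed.

**Theorem 1.** *For the Gaussian design and every integer $1\le D\le\min\{n/4,\,rm\}$,*
$$
\mathcal R(\widehat M_{\rm SMR})\le C\big(rm+n\,\psi_D\log^2n\big).
$$

At the largest permitted $D$, the bound is $O((rm+n)\log^2n)$, the minimax rate up to logarithmic factors.

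### 3.2 A matching lower bound for low-degree estimators

Polynomials may behave badly on an unbounded parameter space for reasons unrelated to computation. We therefore prove the lower bound for the average risk under a bounded prior, which the estimator is allowed to know.

**Theorem 2.** *Consider the Gaussian design. In each case below there is a prior on the parameters, independent of $A$ and supported on $\|X^*\|_{\rm op}\le1$, under which the stated bound holds for every estimator of degree $D$.*

*(a) For white noise and $1\le D\le\sqrt{rs}$,*
$$
\mathbb E\|\widehat M-M^*\|_F^2\ge c\,n\min\big\{s,\sqrt{rs}/D\big\}.
$$

*(b) For $I\preceq\Gamma\preceq2I$ and $1\le D\le rm$,*
$$
\mathbb E\|\widehat M-M^*\|_F^2\ge c\,n\,\psi_D .
$$

Combined with the bound $rm$ from Section 2.2, part (a) gives
$$
\mathcal R_{\rm w}(\widehat M)\ge c\,(rm+ns/D).
$$
Thus degree $D$ improves on the SVT rate by at most a factor of order $D$. When $r\ge mD^2$, part (a) gives the lower bound $cnm$, which is the error of the raw data up to a constant.

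Part (b) matches Theorem 1 up to the factor $\log^2n$, with degree in the role of the exponent of the running time. The trade-off has two phases. The rate does not improve until $D$ reaches the aspect ratio $\max\{r,m\}/s$. After that, the excess error decreases as $D^{-1/2}$.

### 3.3 From testing to denoising

The priors in Theorem 2 come from the following two distributions of $(A,Z)$, where $Z\in\mathbb R^{n\times m}$. Under $\mathbb Q$, the two matrices are independent and standard Gaussian. Under $\mathbb P_\rho$, for $\rho\in(0,1)$, the design is Gaussian and
$$
Z=\theta+\xi,\qquad\theta=\rho\,\Pi AO. \tag{3}
$$
Here $\Pi$ is a uniform permutation matrix, and $O$ is uniform among the $r\times m$ matrices whose $s$ singular values all equal one. The matrices $A,\Pi,O$ are independent. Given them, the rows of $\xi$ are independent $N(0,I-\rho^2O^\top O)$ vectors.

The next result applies to any estimator, polynomial or not.

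**Proposition 1.** *Let $\rho\le1/8$, and suppose that $\mathcal R_{\rm w}(\widehat M)\le\delta\rho^2ns$ for the Gaussian design. Then one call to $\widehat M$ and polynomial additional time suffice to test $\mathbb P_\rho$ against $\mathbb Q$, with $s$ columns in $Z$, so that the two error probabilities sum to at most $C\delta+C/(\rho^2ns)$.*

This is the testing problem of [Li25]. The ranges of low-degree hardness announced there are $D^4=o(r/s)$, and $D=o(1/\rho)$ when $s=r$. Lemma 2 below extends them to $D\le cr/(s\rho^4)$. If the test is hard for polynomial time when $\rho=n^{-\epsilon}$, for every $\epsilon>0$, then no polynomial-time estimator improves on the SVT rate by a polynomial factor.

### 3.4 A lower bound from planted clique

A gap also follows from a conjecture that does not mention regression. In the *bipartite planted clique* problem, the input is an $N_1\times N_2$ matrix of independent fair bits. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is overwritten with ones. We use the following form of the conjecture in [BB20]: if $N_1$ and $N_2$ are polynomially related and $k_i=o(\sqrt{N_i})$ for $i=1,2$, then no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes.

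**Theorem 3.** *Assume this conjecture. Fix $a>0$ and $a'\in(0,1]$, and let $m=\lfloor n^a\rfloor$ and $r=\lfloor n^{a'}\rfloor$. There are explicit designs $A\in\{0,1\}^{n\times r}$ and a constant $c_a>0$ such that every randomized polynomial-time estimator satisfies, for infinitely many $n$,*
$$
\mathcal R_{\rm w}(\widehat M)\ge c_a\,\frac{\min\{r,\sqrt n\}\sqrt{nm}}{\log^3n}.
$$

As an example, take $r=m=\sqrt n$ and ignore logarithms. The minimax risk is at most of order $n$. Theorem 3 gives the lower bound $n^{5/4}$ for polynomial time, and Theorem 2(a) gives $n^{3/2}$ for polylogarithmic degree. The latter is the rate of SVT.

## 4 Proofs

We write $u\lesssim v$ for $u\le Cv$. We use standard Gaussian, chi-square, Bernstein and sample covariance bounds [Ver18]. Reductions sample continuous variables to polynomially many bits, and we suppress the resulting negligible errors, as in [MW15].

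### 4.1 Proof of Theorem 1

Define
$$
\Sigma=X^{*\top}X^*+\Gamma,\qquad d=\operatorname{tr}(X^*\Sigma^{-1}X^{*\top}).
$$
The quantity $d$ is an effective number of signal directions. If $x_j$ are the singular values of $X^*$, then $\Gamma\preceq2I$ gives
$$
d\ge\sum_j\frac{x_j^2}{x_j^2+2}\ge\frac13\sum_j\min\{x_j^2,1\}. \tag{4}
$$
We show that matching succeeds when $d$ is large, and that thresholding succeeds when it is small.

**Lemma 1.** *There are universal constants $c_0,C_0$ such that if $m\le c_0n$ and*
$$
d\ge d_0:=C_0\sqrt{rm/D}\,\log^2n,
$$
*then $\Pi^*\in\mathcal C$ with probability at least $1-n^{-2}$.*

We prove the lemma in Section 4.1.1. Let
$$
\Phi(M)=\min_{M'}\big\{\|M-M'\|_F^2+\lambda^2\operatorname{rank}(M')\big\}.
$$
The oracle inequality for soft thresholding [KLT11, Theorem 1] states that $\|\mathcal T_\lambda(M+E)-M\|_F^2\lesssim\Phi(M)$ whenever $\|E\|_{\rm op}\le\lambda/2$.

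Let $\bar P_\Pi$ project onto the sum of the column spaces of $\Pi A$ and $\Pi^*A$. Its rank is at most $2r$. The Gaussian operator norm bound, together with a chi-square bound and a union over the $n!$ permutations, shows that with probability at least $1-n^{-2}$,
$$
\|W\|_{\rm op}\le\lambda/2,\qquad\max_\Pi\|\bar P_\Pi W\|_F^2\lesssim rm+n\log n. \tag{5}
$$
The error of $\widehat M_{\rm SMR}$ is $PW$ plus the error of thresholding for the mean $(I-P)M^*$. On the event (5), therefore,
$$
\|\widehat M_{\rm SMR}-M^*\|_F^2\lesssim rm+n\log n+\Phi\big((I-P)M^*\big). \tag{6}
$$

Projections increase neither rank nor Frobenius norm, so
$$
\Phi((I-P)M^*)\le\Phi(M^*)\le s\lambda^2\lesssim rm+ns.
$$
This suffices if $\psi_D=s$. It also suffices if $m>c_0n$, since then $ns\lesssim rm$. Assume from now on that $\psi_D=\sqrt{rm/D}$ and $m\le c_0n$, so that $\lambda^2\lesssim n$.

*Case 1: $d<d_0$.* Write $X^*=X_1+X_2$, where $X_1$ retains the singular values exceeding one. By (4),
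$$
\mathbb E\,\Phi(M^*)\le\lambda^2\operatorname{rank}(X_1)+n\|X_2\|_F^2\lesssim nd\le nd_0 .
$$

*Case 2: $d\ge d_0$.* On the event of Lemma 1, we have $\|Y-PY\|_F\le\|Y-M^*\|_F$. The matrix $\Delta=PY-M^*$ then satisfies
$$
\|\Delta\|_F^2\le2\langle W,\Delta\rangle\le2\|\bar P_{\widehat\Pi}W\|_F\|\Delta\|_F .
$$
Hence $\Phi((I-P)M^*)\le\|(I-P)M^*\|_F^2\le\|\Delta\|_F^2\lesssim rm+n\log n$.

It remains to account for the exceptional events, whose total probability is at most $2n^{-2}$. We always have $\|\widehat M_{\rm SMR}-Y\|_F^2\le\lambda^2\min\{n,m\}\lesssim nm$, so $\mathbb E\|\widehat M_{\rm SMR}-M^*\|_F^4\lesssim(nm)^2$. By Cauchy–Schwarz, these events contribute $O(m)$ to the risk. Since $\psi_D\ge1$, the theorem follows from (6). ∎

#### 4.1.1 Proof of Lemma 1

Relabel the rows of $A$ so that $\Pi^*=I$, and consider the correct seed map $\tau(l)=l$. Put $\ell=\log n$, $z_i=\Sigma^{-1/2}y_i$ and $R=\Sigma^{-1/2}X^{*\top}$. The pairs $(z_i,a_i)$ are independent and identically distributed, with
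$$
z_i=Ra_i+\eta_i\sim N(0,I),
$$
where $\eta_i$ is Gaussian, independent of $a_i$, and has covariance at most $I$. Moreover, $\|R\|_{\rm op}\le1$ and $\|R\|_F^2=d\ge C_0\ell^2$.

Fix $b$ and let $J=\Sigma^{1/2}H_b\Sigma^{1/2}$. This matrix is independent of the pairs indexed by $I_b$. For small $c_0$ and large $C_0$, the following hold for all $i,j$ with probability at least $1-n^{-3}$:
$$
\tfrac12I\preceq J\preceq2I,\quad\|z_i\|^2\lesssim m\ell,\quad\|a_j\|^2\lesssim r\ell,\quad\tfrac d2\le\|Ra_j\|^2\le2d. \tag{7}
$$

Take $i\in I_b\setminus S_b$ and $j\notin S_1\cup S_2$. We apply three conditional tail bounds, each with failure probability at most $n^{-6}$, and simplify them using (7).

First, given $(J,z_i,a_j)$, the score $F_{ij}$ is an average of $D$ independent variables with mean $z_i^\top JRa_j$. Each is a product of two centered Gaussians with standard deviations $\|Jz_i\|$ and $\|a_j\|$. Bernstein's inequality gives
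$$
|F_{ij}-z_i^\top JRa_j|\lesssim\|Jz_i\|\,\|a_j\|\,\frac{\ell}{\sqrt D}\lesssim\ell^2\sqrt{rm/D}.
$$
Second, if $j\ne i$, then $z_i$ is independent of $(J,a_j)$, so $|z_i^\top JRa_j|\lesssim\sqrt{\ell d}$. Third, $\eta_i$ is independent of $(J,a_i)$, so
$$
z_i^\top JRa_i=(Ra_i)^\top J(Ra_i)+\eta_i^\top JRa_i\ge d/4-C\sqrt{\ell d}.
$$

For large $C_0$, these bounds imply $F_{ii}>F_{ij}$ for all admissible $j\ne i$. A union bound over $b,i,j$ completes the proof. ∎

### 4.2 Proof of Theorem 2

Write $\mathbb P=\mathbb P_\rho$. For a random matrix $f$, let $\|f\|_{\mathbb P}^2=\mathbb E_{\mathbb P}\|f\|_F^2$, and define $\|f\|_{\mathbb Q}$ in the same way. Set
$$
\kappa=\frac{\min\{r,m\}}{\max\{r,m\}},\qquad\beta=\|\theta\|_{\mathbb P}=\rho\sqrt{ns}.
$$
Let $L(A,\cdot)$ be the conditional density of $Z$ given $A$ under $\mathbb P$, relative to the standard Gaussian measure. It is square integrable, being a mixture of Gaussian densities with bounded means and covariances between $(1-\rho^2)I$ and $I$. Let $L_k(A,\cdot)$ be its component in the Hermite chaos of degree $k$, so that $L_0=1$. Put
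$$
v_k(A)=\mathbb E_{\mathbb Q}[L_k^2\mid A].
$$

The proof rests on three lemmas. The first bounds the low-degree part of the likelihood ratio.

**Lemma 2.** *We have $v_k=0$ for odd $k$, and $\mathbb E\,v_k(A)\le(6k\rho^4\kappa)^{k/2}$ for even $k\ge2$.*

The second shows that an estimator that is accurate under $\mathbb P$ must be very large under $\mathbb Q$.

**Lemma 3.** *Let $\rho\le1/8$ and $D\rho^4\kappa\le1/48$. If $f(A,Z)$ has degree at most $D$ in $Z$ and $\|f-\theta\|_{\mathbb P}\le\beta/4$, then $\|f\|_{\mathbb Q}\ge\beta^2/2$.*

For white noise, $\mathbb Q$ does not correspond to a distribution in the model, so we also need to compare the two norms.

**Lemma 4.** *There is a universal $c_1>0$ with the following property. If $D\rho^2\sqrt\kappa\le c_1$, there is an event $\mathcal G$, determined by $A$ and of probability at least $1-10^{-5}$, such that $\|f\mathbf 1_{\mathcal G}\|_{\mathbb Q}^2\le2\|f\mathbf 1_{\mathcal G}\|_{\mathbb P}^2$ for every $f$ of degree at most $D$ in $Z$.*

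We first deduce the theorem, and then prove the lemmas.

*Part (b).* Take $\rho^2=\frac1{64}\min\{1,(\kappa D)^{-1/2}\}$. Then Lemma 3 applies, and $\beta^2=n\psi_D/64\ge1$. Let $\Pi^*$ be uniform, and give probability $1/2$ to each of the choices
$$
(X^*,\Gamma)=(0,\,2I),\qquad(X^*,\Gamma)=\big(\sqrt2\rho\,O,\;2(I-\rho^2O^\top O)\big).
$$
Both are admissible. The law of $(A,Y/\sqrt2)$ is $\mathbb Q$ in the first case and $\mathbb P$ in the second. With $f(A,Z)=\widehat M(A,\sqrt2Z)/\sqrt2$, the average risk equals
$$
\|f\|_{\mathbb Q}^2+\|f-\theta\|_{\mathbb P}^2 .
$$
By Lemma 3, this is at least $\min\{\beta^4/4,\beta^2/16\}=\beta^2/16$.

*Part (a).* Use the construction (3) with $s$ columns, so that $O^\top O=I_s$ and $\kappa=s/r$. Take
$$
\rho^2=\min\{c_1,1/64\}\cdot\min\{1,(D\sqrt\kappa)^{-1}\}.
$$
Lemmas 3 and 4 both apply. Also $\beta^2=c\,n\min\{s,\sqrt{rs}/D\}\ge cn$, so $\beta>4$ for large $n$.

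Let $\Pi^*$ be uniform, and let $X^*$ be $\rho(1-\rho^2)^{-1/2}O$ followed by $m-s$ zero columns. The first $s$ columns of $Y$ have the law of $Z/\sqrt{1-\rho^2}$, and the others are independent noise. Define $f$ by taking the first $s$ columns of $\sqrt{1-\rho^2}\,\widehat M$ and averaging over those noise columns. Then $f$ has degree at most $D$. By Jensen's inequality, the average risk of $\widehat M$ is at least $\|f-\theta\|_{\mathbb P}^2$.

Suppose that $\|f-\theta\|_{\mathbb P}\le\beta/8$. Since $\|\theta\|_F^2\sim\rho^2\chi^2_{ns}$, we have $\mathbb E\|\theta\|_F^4\le3\beta^4$, and thus
$$
\|\theta\mathbf 1_{\mathcal G^c}\|_{\mathbb P}\le(3\cdot10^{-5})^{1/4}\beta\le\beta/8.
$$
It follows that $\|f\mathbf 1_{\mathcal G}-\theta\|_{\mathbb P}\le\beta/4$. Lemmas 3 and 4 now give
$$
\beta^2/2\le\|f\mathbf 1_{\mathcal G}\|_{\mathbb Q}\le\sqrt2\cdot\tfrac54\beta<2\beta,
$$
which contradicts $\beta>4$. The average risk is therefore at least $\beta^2/64$. ∎

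#### 4.2.1 Proof of Lemma 2

As in other low-degree calculations for invariant distributions [KMW24], symmetry does most of the work. View $g=\Pi\otimes O^\top$ as the linear map $A\mapsto\Pi AO$. Let $h_k(x)$ be the Hermite tensor of order $k$, normalized so that $u\mapsto\langle u,h_k(\cdot)\rangle$ is an isometry from symmetric $k$-tensors onto the $k$th chaos. Mehler's formula [Jan97, Chapter 4] gives
$$
\mathbb E_{\mathbb P}[h_k(Z)\mid A,g]=\rho^kg^{\otimes k}h_k(A).
$$
Therefore $v_k(A)=\rho^{2k}\|\mathbb E[g^{\otimes k}]h_k(A)\|^2$. This vanishes for odd $k$, since $O$ and $-O$ have the same law.

For even $k$, let $O'$ be an independent copy of $O$, and put $B=O^\top O'$. Averaging over $A$ gives the squared Hilbert–Schmidt norm of $\rho^k\mathbb E[g^{\otimes k}]$ on symmetric tensors, that is,
$$
\mathbb E\,v_k=\rho^{2k}\,\mathbb E_\Pi\operatorname{tr}\big[(\Pi\otimes I)^{\otimes k}N\big],\qquad N=\mathbb E\,(I\otimes B)^{\otimes k}. \tag{8}
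$$
The trace is taken over $\operatorname{Sym}^k(\mathbb R^n\otimes\mathbb R^m)$.

This space is an orthogonal sum of subspaces $E_\alpha$, indexed by the vectors $\alpha\in\mathbb Z_{\ge0}^n$ with sum $k$. In $E_\alpha$, the row index $i$ occurs $\alpha_i$ times. We may identify
$$
E_\alpha\cong\bigotimes_i\operatorname{Sym}^{\alpha_i}(\mathbb R^m)\subset(\mathbb R^m)^{\otimes k},
$$
and then $(I\otimes B)^{\otimes k}$ acts on $E_\alpha$ as $B^{\otimes k}$. So $N$ is block diagonal, and each block is a restriction of
$$
\mathbb EB^{\otimes k}=(\mathbb EO^{\otimes k})^\top(\mathbb EO^{\otimes k})\succeq0.
$$
Each block is thus positive semidefinite, with trace at most $\operatorname{tr}\mathbb EB^{\otimes k}=\mathbb E\langle O,O'\rangle^k$.

The orthogonal map $(\Pi\otimes I)^{\otimes k}$ permutes the spaces $E_\alpha$. Only those $\alpha$ fixed by $\Pi$ contribute to (8), and each contributes at most the trace of its block. By Burnside's lemma, the expected number of fixed $\alpha$ is the number of orbits. This is the number of partitions of $k$ into at most $n$ parts, which is at most $2^k$. Hence
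$$
\mathbb E\,v_k\le\rho^{2k}2^k\,\mathbb E\langle O,O'\rangle^k. \tag{9}
$$

To bound the last moment, transpose if necessary so that $O$ is $t\times s$, with $t=\max\{r,m\}$. Realize $O$ through the polar decomposition $G=OS$ of a standard Gaussian matrix. Then $S$ is independent of $O$, and $\mathbb ES=\gamma I$ for some $\gamma>0$. We have
$$
\mathbb E\operatorname{tr}S^2=ts,\qquad\mathbb E\operatorname{tr}S^4=ts(t+s+1)\le3t^2s.
$$
Hölder's inequality $(\mathbb E\operatorname{tr}S^2)^3\le(\mathbb E\operatorname{tr}S)^2\,\mathbb E\operatorname{tr}S^4$ yields $\gamma^2\ge t/3$. Since $\mathbb E[G\mid O]=\gamma O$, Jensen's inequality gives
$$
\mathbb E\langle O,O'\rangle^k\le\gamma^{-k}\,\mathbb E\langle G,O'\rangle^k=\gamma^{-k}(k-1)!!\,s^{k/2}\le(3k\kappa/2)^{k/2},
$$
where we used $(k-1)!!\le(k/2)^{k/2}$. Substituting in (9) proves the lemma. ∎

#### 4.2.2 Proof of Lemma 3

We may assume that $\|f\|_{\mathbb Q}<\infty$. Consider the Stein statistic
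$$
T=\langle f,Z\rangle-\operatorname{div}_Zf.
$$
Song [Son24] used a related link between score estimation and testing Gaussianity. We compute the mean of $T$ under $\mathbb P$ in two ways, each time conditioning on $A$ first.

The statistic has degree at most $D+1$ in $Z$. Gaussian integration by parts gives
$$
\mathbb E_{\mathbb P}[T\mid A]=\sum_{k\le D+1}\mathbb E_{\mathbb Q}[L_kT\mid A]=\mathbb E_{\mathbb Q}\Big[\Big\langle f,\sum_{k\le D+1}\nabla L_k\Big\rangle\,\Big|\,A\Big].
$$
The gradients $\nabla L_k$ are orthogonal, with squared norms $kv_k(A)$. By Lemma 2,
$$
\sum_{k\le D+1}k\,\mathbb Ev_k\le\sum_{j\ge1}2j\,(12D\rho^4\kappa)^j\le\sum_{j\ge1}2j\,4^{-j}<1.
$$
Cauchy–Schwarz therefore bounds the mean of $T$ by $\|f\|_{\mathbb Q}$.

Next, condition on $(A,g)$. The noise $\xi$ has covariance $\Lambda=I-\rho^2gg^\top$, where $gg^\top$ is a projection of rank $ns$. Stein's identity gives $\mathbb E\operatorname{div}_Zf=\mathbb E\langle f,\Lambda^{-1}\xi\rangle$. So the mean of $T$ equals
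$$
\mathbb E_{\mathbb P}\langle f,\theta\rangle-\mathbb E_{\mathbb P}\langle f,(\Lambda^{-1}-I)\xi\rangle .
$$
The hypothesis implies $\mathbb E_{\mathbb P}\langle f,\theta\rangle\ge3\beta^2/4$ and $\|f\|_{\mathbb P}\le5\beta/4$. Also,
$$
\|(\Lambda^{-1}-I)\xi\|_{\mathbb P}^2=\frac{ns\rho^4}{1-\rho^2}\le2\rho^2\beta^2.
$$
The mean of $T$ is thus at least $(3/4-5\sqrt2/32)\beta^2\ge\beta^2/2$. ∎

#### 4.2.3 Proof of Lemma 4

Let $\mathcal G$ be the event that $v_k(A)\le10^{3k}(6k\rho^4\kappa)^{k/2}$ for all even $k\ge2$. By Lemma 2 and Markov's inequality, it has probability at least $1-10^{-5}$.

Fix $A\in\mathcal G$, and let $\phi(Z)$ be one entry of $f$. Norms below refer to the standard Gaussian measure. We use hypercontractivity [Jan97, Chapter 5]: a polynomial $p$ of degree at most $k$ satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for all $q\ge2$.

For even $k$ with $2\le k\le2D$, apply Hölder's inequality with the conjugate exponents $q=1+2D/k$ and $q'=1+k/(2D)$. This gives
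$$
\begin{aligned}
\big|\mathbb E_{\mathbb Q}[L_k\phi^2\mid A]\big|&\le\|L_k\|_q\|\phi\|_{2q'}^2\\
&\le(2D/k)^{k/2}\sqrt{v_k(A)}\,(1+k/D)^D\|\phi\|_2^2\\
&\le(CD\rho^2\sqrt\kappa)^{k/2}\|\phi\|_2^2 .
\end{aligned}
$$
For small $c_1$, these bounds sum to at most $\|\phi\|_2^2/2$. Since $\phi^2$ has degree at most $2D$,
$$
\mathbb E_{\mathbb P}[\phi^2\mid A]=\|\phi\|_2^2+\sum_{k=1}^{2D}\mathbb E_{\mathbb Q}[L_k\phi^2\mid A]\ge\tfrac12\|\phi\|_2^2 .
$$
Sum over the entries of $f$ and integrate over $\mathcal G$. ∎

### 4.3 Proof of Proposition 1

Let $\beta=\rho\sqrt{ns}$ and $\nu=1-\rho^2/2$. Given $(A,Z)$, draw an independent standard Gaussian matrix $G$, and form $Z_\pm=(Z\pm G)/\sqrt2$. Run $\widehat M$ on $Z_+/\sqrt\nu$, padded with $m-s$ columns of white noise. Let $f$ be $\sqrt{2\nu}$ times the first $s$ columns of the output. Put $u=f/\|f\|_F$, with $u=0$ if $f=0$. The test rejects $\mathbb Q$ when $\langle u,Z_-\rangle>\beta/8$.

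Under $\mathbb Q$, the matrix $Z_-$ is standard Gaussian and independent of $u$. The rejection probability is at most $64/\beta^2$.

Under $\mathbb P_\rho$, we have $Z_\pm=\theta/\sqrt2+\xi_\pm$. Corresponding entries of $\xi_+$ and $\xi_-$ have variance $\nu$ and covariance $-\rho^2/2$. The input to $\widehat M$ follows the white noise model, so $\mathbb E\|f-\theta\|_F^2\le2\delta\beta^2$. We may also write
$$
\xi_-=-\frac{\rho^2}{2\nu}\xi_++\zeta,
$$
where $\zeta$ is independent of $u$ and has independent centered Gaussian entries of variance at most one.

Outside an event of probability $C\delta+C/(ns)$,
$$
\|f-\theta\|_F\le\beta/8,\qquad\|\theta\|_F\ge7\beta/8,\qquad\|\xi_+\|_F\le2\sqrt{\nu ns}.
$$
Then $\langle u,\theta\rangle\ge\|\theta\|_F-2\|f-\theta\|_F\ge5\beta/8$, and so
$$
\langle u,Z_-\rangle\ge\frac{5\beta}{8\sqrt2}-\frac{\rho\beta}{\sqrt\nu}+\langle u,\zeta\rangle\ge\frac\beta4+\langle u,\zeta\rangle .
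$$
Chebyshev's inequality for $\langle u,\zeta\rangle$ finishes the proof. ∎

### 4.4 Proof of Theorem 3

Following Shah, Balakrishnan and Wainwright [SBW16], we represent the planted set as a hidden group of identical rows and convert small Frobenius error into a test. One group carries too little signal for our purpose, so we place it among many groups that the estimator cannot tell apart from it.

Set
$$
k_1=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor,\quad k_2=\Big\lfloor\frac{\sqrt m}{\log n}\Big\rfloor,\quad K=\min\{r,\lfloor\sqrt n\rfloor\},\quad\mu=\frac1{4\sqrt{\log(nm)}}.
$$
The first $K$ columns of $A$ are the indicators of $K$ disjoint sets of $k_1$ rows, and all other entries are zero. Suppose that a polynomial-time estimator satisfies
$$
\mathcal R_{\rm w}(\widehat M)\le Kk_1k_2\mu^2/64 \tag{10}
$$
for all large $n$. The right side has the order stated in the theorem. We use $\widehat M$ to solve bipartite planted clique with $N_1=n-(K-1)k_1\ge n/2$ and $N_2=m$.

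*Constructing the data.* We first convert bits to Gaussians, following [MW15]. Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling. The image of a fair bit is within total variation distance
$$
\int(\varphi_\mu-2\varphi_0)_+\le e^{-1/(8\mu^2)}=(nm)^{-2}
$$
of $N(0,1)$. At a total cost of $o(1)$, we may treat these images as exactly standard Gaussian.

Next, append $K-1$ groups of $k_1$ rows. Each group has white noise, mean $\mu$ on its own independent uniform set of $k_2$ columns, and mean zero elsewhere. Finally, permute all $n$ rows uniformly to obtain $Y$.

*The test.* For each row $i$, let $\widehat V_i=\{j:\widehat M_{ij}>\mu/2\}$. Declare a planted submatrix if, for some $i$, we have $|\widehat V_i|\ge3k_2/4$ and at least $k_1$ rows of the input have ones in at least three quarters of the columns of $\widehat V_i$.

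*Under the null.* A false alarm requires a $k_1\times q$ submatrix of density at least $3/4$, for some $q\ge3k_2/4$. By Hoeffding's inequality, this has probability at most
$$
\sum_{q\ge3k_2/4}n^{k_1}m^qe^{-k_1q/8}=o(1).
$$

*Under the alternative.* The matrix $Y$ follows model (1) with white noise and
$$
M^*=\mu\sum_{h=1}^K\mathbf 1_{U_h}\mathbf 1_{V_h}^\top,
$$
where $(U_1,V_1)$ is the planted submatrix. The joint law of $Y$ and the pairs $(U_h,V_h)$ is invariant under relabeling the pairs. By (10), the expected squared error on the rows in $U_1$ is therefore at most $k_1k_2\mu^2/64$.

With probability at least $3/4$, some row $i\in U_1$ then has squared error at most $k_2\mu^2/16$. Each element of $\widehat V_i\triangle V_1$ contributes at least $\mu^2/4$ to this error, so $|\widehat V_i\triangle V_1|\le k_2/4$. It follows that $|\widehat V_i|\ge3k_2/4$ and $|\widehat V_i\cap V_1|\ge\frac34|\widehat V_i|$. The $k_1$ planted rows thus meet the condition of the test.

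The two error probabilities sum to at most $1/4+o(1)$, which contradicts the conjecture. ∎

## 5 Conclusions

Statistically, losing the correspondence in a linear model adds only a logarithmic amount of squared error per observation. For estimators of polylogarithmic degree, it adds nearly $\min\{r,m\}$ per observation, as if the design had never been observed. The rate $\psi_D$ describes how additional computation recovers the value of the design.

Several questions remain. Our planted clique bound establishes a polynomial gap but does not reach the SVT rate, and we do not know whether that rate can be derived from a conjecture unrelated to matching. For white noise of exactly known variance, Theorem 2(a) decays as $1/D$ while Theorem 1 decays as $1/\sqrt D$, so the trade-off at large degree is not fully determined there. Finally, Theorem 1 assumes a Gaussian design, and it would be useful to know whether it extends to arbitrary ones.

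## References

[BB20] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

[DKWB24] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 24(3):865–914, 2024.

[EGV25] B. Even, C. Giraud, and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

[GWX26] S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

[Hop18] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[HSS17] D. Hsu, K. Shi, and X. Sun. Linear regression without correspondence. In *NeurIPS*, 2017.

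[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KLT11] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5):2302–2329, 2011.

[KMW24] D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. In *FOCS*, 2024.

[Li25] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097, 2025.

[LWX24] L. Lufkin, Y. Wu, and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.

[MW15] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3):1089–1116, 2015.

[MX20] E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms*, 57(3):570–611, 2020.

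[PWC17] A. Pananjady, M. J. Wainwright, and T. A. Courtade. Denoising linear models with permuted data. In *ISIT*, pages 446–450, 2017. arXiv:1704.07461.

[PWC18] A. Pananjady, M. J. Wainwright, and T. A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Transactions on Information Theory*, 64(5):3286–3300, 2018.

[SBW16] N. B. Shah, S. Balakrishnan, and M. J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. In *ISIT*, 2016.

[Son24] M. J. Song. Cryptographic hardness of score estimation. In *NeurIPS*, 2024.

[SW22] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3):1833–1858, 2022.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wei25] A. S. Wein. Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748, 2025.

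[ZL23] H. Zhang and P. Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326, 2023.
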